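# Gaussian Guarantees for δ-Correct Selection from Heavy-Tailed Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several unknown distributions, or arms, can be sampled, and a question about their means must be answered with error probability at most δ. We show that under a known second-moment bound, essentially every guarantee available for Gaussian arms remains available. We first prove a negative result: Gaussian data cannot be simulated from such arms, even with any constant factor more samples. We then convert every Gaussian procedure with prescribed sample sizes into a procedure for arbitrary arms obeying the moment bound. The expected sample sizes are unchanged, and the error probability at most doubles on every instance with a unique correct answer. This holds for all sample sizes, numbers of arms and dimensions. Estimators convert with the same bias and no larger variance. It follows that the minimax sample size of every such problem under a covariance bound is asymptotically the Gaussian one, apart from an explicit start-up cost. Adaptive δ-correct algorithms also convert, at the price of a factor 1+η in expected sample size and an additive change in log(1/δ) that depends only on η and the dimension.

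## 1 Introduction

We consider K arms whose samples are scalars or vectors, and procedures that use these samples to answer a question about the means. The question may be which arm is best, which k arms are best, or whether any arm differs from a control.

Exact answers are mostly known for Gaussian or other parametric arms (in *statistics*, Bechhofer, 1954; Ingster, 1997; Donoho and Jin, 2004; in *simulation*, Kim and Nelson, 2001; in *learning*, Garivier and Kaufmann, 2016).

Agrawal, Juneja and Glynn (2020) replace the parametric assumption by a known moment bound. They show that some such restriction is necessary, and find the optimal sample complexity of best-arm selection when the instance is fixed and δ → 0. Degenne and Serré (2026) treat general models in the same limit. That limit does not describe problems in which the number of arms, the gaps and δ vary together.

Outside it, heavy tails have been handled one problem at a time. Sharp constants are known for estimating a scalar mean (Catoni, 2012; Lee and Valiant, 2021; van Parys and Zwart, 2026). In higher dimensions, results typically lose constant factors (Lugosi and Mendelson, 2019; Gupta, Hopkins and Price, 2024; Peng, Prasadan and Neykov, 2026) or assume further moments (Delaigle, Hall and Jin, 2011). We ask the general question: how much of the Gaussian theory holds when only a variance bound is known?

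**Contributions.** For rewards in [0,1], randomized rounding produces Bernoulli samples with the same means, so every Bernoulli guarantee transfers (see Agrawal and Goyal, 2012). Our first result is that no analogous simulation exists under a second-moment bound.

Our **main contribution** is that the guarantees transfer nevertheless. From the data we build a *signed* density that replaces the Gaussian observation. Averaging any statistic against it preserves the mean and does not increase the second moment (Theorem 3). Squaring the resulting weights gives a randomized procedure with at most twice the Gaussian error (Theorem 4).

Let $n_{\mathcal G}(\delta)$ and $n_{\mathcal C}(\delta)$ be the minimax sample sizes of a problem with a unique correct answer, for Gaussian arms and for all arms with the same covariance bound. Let $D$ be the total dimension. For δ ≤ 1/16, Theorem 6 gives

$$
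\sqrt{n_{\mathcal G}(\delta)}\le\sqrt{n_{\mathcal C}(\delta)}\le\sqrt{\Big(1+\frac{6}{\log(1/\delta)}\Big)n_{\mathcal G}(\delta)}+C\sqrt{D+K\log\frac K\delta},
$$

with one constant $C$ for all problems. For scalar arms, the order of the last term cannot be reduced.

Among the consequences, the sparse detection boundary holds under finite variance, and the constant left open by Gupta, Hopkins and Price for vector mean estimation equals one. Theorem 11 transfers adaptive δ-correct algorithms.

Several ingredients are classical. On exponential functions, our transform is the Poisson estimator of Monte Carlo simulation (Beskos et al., 2006). Blanchet, Chen and Glynn (2015) use related randomized Taylor expansions. The second-moment identity reflects the common Fock-space structure of Gaussian and Poisson functionals (Janson, 1997; Last and Penrose, 2017). Kunisky (2021) compares second moments of likelihood ratios across several exponential families. To our knowledge, the use of this structure to transfer arbitrary procedures to a whole moment class is new.

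**Roadmap.** Section 2 gives the setting and the impossibility result, and Section 3 the lower bounds. Section 4 presents the construction and its guarantees. Section 5 treats adaptive algorithms. The two central proofs are in the main body, and the others are in the appendices.

## 2 Background and the Impossibility Result

An instance is a vector $\mu=(\mu_1,\dots,\mu_K)$, where $\mu_a$ is a distribution on $\mathbb R^{d_a}$. All samples are independent. Put $D=\sum_a d_a$, and let $\theta=m(\mu)\in\mathbb R^D$ be the vector of means. The usual bandit has every $d_a=1$. Simulation of $d$ systems with common random numbers corresponds to a single arm in $\mathbb R^d$.

We use the classes

$$
\mathcal L=\{\mu:\ \mathbb E_{\mu_a}[XX^\top]\preceq I\ \text{ for all }a\},\qquad
\mathcal C=\{\mu:\ \operatorname{Cov}(\mu_a)\preceq I\ \text{ for all }a\}.
$$

Other known positive definite bounds reduce to these by a linear change of variables. For scalar arms, $\mathcal L$ is the class of Agrawal, Juneja and Glynn with moment exponent two. The larger class $\mathcal C$ contains the class $\mathcal G$ of Gaussian instances with identity covariances.

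A *selection problem* consists of a set $\Theta\subset\mathbb R^D$, a countable set of answers, and a nonempty set $S(\theta)$ of correct answers for each $\theta\in\Theta$. Its *multiplicity* is $r=\sup_\theta|S(\theta)|$. Best-arm selection, top-k selection and all composite tests have $r=1$.

A *fixed-sample procedure* takes a prescribed number of samples from each arm and returns a possibly randomized answer. It is δ-correct on a class if its error probability is at most δ on every instance of that class with mean in Θ. We write $n_{\mathcal G}(\delta)$ and $n_{\mathcal C}(\delta)$ for the smallest total sample sizes of such procedures.

For $t\in(0,\infty)^K$, let $Y=(Y_1,\dots,Y_K)$ have independent components

$$
Y_a\sim N(\theta_a,I/t_a).
$$

By sufficiency, a *Gaussian procedure with sample sizes $t$* is a family of measurable functions $p_j\ge0$ with $\sum_jp_j=1$. It returns $J=j$ with probability $p_j(Y)$. We allow non-integer $t_a$ and omit arms that are never sampled.

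One might try to transform the heavy-tailed data into a vector distributed approximately as $Y$. This is impossible.

**Theorem 1.** *For every $c\ge1$ and $\xi\in(0,1)$ there is $K$ such that the following holds for all $t\ge1$. Let $\tilde Y\in\mathbb R^K$ be any randomized function of a fixed allocation of at most $cKt$ samples from $K$ scalar arms. Then, for some $\mu\in\mathcal L$, the total variation distance between the law of $\tilde Y$ and $N(m(\mu),I/t)$ is at least $1-\xi$.*

A small mean can be carried by a rare outlier. Most arms then reveal nothing about their signs, whereas every Gaussian arm reveals a little. Appendix B gives the details. It also shows that $n_{\mathcal C}/n_{\mathcal G}$ can be arbitrarily large, even for large samples, when the multiplicity is unrestricted.

## 3 Lower Bound

Since $\mathcal G\subset\mathcal C$, every selection problem satisfies

$$
n_{\mathcal C}(\delta)\ge n_{\mathcal G}(\delta).\tag{1}
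$$

The next proposition shows two costs that any converse must include. Let Φ be the standard normal distribution function.

**Proposition 2.** *Consider identifying the signs of $K$ scalar arms with means in $\{-R,R\}$.*

*(a) For δ ≤ 1/4,*
$$
n_{\mathcal G}(\delta)\le K\Big\lceil\frac{2\log(K/\delta)}{R^2}\Big\rceil,\qquad
n_{\mathcal C}(\delta)\ge\frac{K\log(K/(4\delta))}{\log(1+R^2)}.
$$

*(b) Let $K=1$, $t\ge1$ and $R=0.6/\sqrt t$. The sign of $Y$ is wrong with probability $\Phi(-0.6)$. Every procedure that takes a Poisson($t$) number of samples errs with probability at least $1.27\,\Phi(-0.6)$ on some instance in $\mathcal L$.*

Taking $R$ large in (a) shows that an additive cost of order $K\log(K/\delta)$ is unavoidable on $\mathcal C$. Part (b) shows that the error probability must sometimes grow by a constant factor.

## 4 The Optimal Procedure and its Guarantees

### 4.1 Poisson Sampling Rule

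Fix $t$. Draw independent counts $N_a\sim\text{Poisson}(t_a)$, and take samples $X_{a,1},\dots,X_{a,N_a}$ from arm $a$. The expected sample sizes are exactly $t_a$. Denote the data by $X$.

Let $\gamma_\theta$ be the law of $Y$, and let φ be the density of $\gamma_0$. Define

$$
w_X(y)=\Bigg[\prod_{a=1}^K\prod_{i=1}^{N_a}\Big(1-\frac{\langle X_{a,i},\nabla_{y_a}\rangle}{t_a}\Big)\Bigg]\varphi(y).
$$

This is a polynomial times φ. It integrates to one, but may take negative values. The *lift* of $g\in L^2(\gamma_0)$ is

$$
\hat g(X)=\int g(y)\,w_X(y)\,dy.
$$

Lifting is linear, preserves constants, and uses no knowledge of μ.

**Theorem 3.** *For every $\mu\in\mathcal L$ with mean θ, and every $g\in L^2(\gamma_0+\gamma_\theta)$,*

$$
\mathbb E_\mu\,\hat g(X)=\mathbb E_\theta\, g(Y),\qquad
\mathbb E_\mu\,\hat g(X)^2\le\mathbb E_\theta\, g(Y)^2.
$$

*Proof.* For $u\in\mathbb R^D$, put $e_u(y)=\exp\big(\langle u,y\rangle-\sum_a|u_a|^2/(2t_a)\big)$. Integration by parts gives

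$$
\hat e_u(X)=\prod_{a}\prod_{i\le N_a}\Big(1+\frac{\langle u_a,X_{a,i}\rangle}{t_a}\Big).
$$

For any $\mu_a$-integrable $f$, summing over $N_a$ gives
$$
\mathbb E\prod_{i\le N_a}f(X_{a,i})=\exp\big(t_a(\mathbb E_{\mu_a}f-1)\big).
$$
Hence $\mathbb E\hat e_u=e^{\langle u,\theta\rangle}=\mathbb Ee_u(Y)$. With $Q_a=\mathbb E[X_{a,1}X_{a,1}^\top]$, the same formula gives

$$
\mathbb E[\hat e_u\hat e_v]=\exp\Big(\langle u+v,\theta\rangle+\sum_a\frac{u_a^\top Q_av_a}{t_a}\Big).\tag{2}
$$

Since $Q_a\preceq I$, we can write $Y=Y^\circ+Z$, with independent components $Y_a^\circ\sim N(\theta_a,Q_a/t_a)$ and $Z_a\sim N(0,(I-Q_a)/t_a)$. Then

$$
\mathbb E[e_u(Y)\mid Y^\circ]=\exp\Big(\langle u,Y^\circ\rangle-\sum_a\frac{u_a^\top Q_au_a}{2t_a}\Big).
$$

The expected product of two such conditional expectations is exactly (2). By bilinearity and Jensen's inequality, every finite linear combination $g$ of the $e_u$ satisfies

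$$
\mathbb E\,\hat g(X)^2=\mathbb E\big(\mathbb E[g(Y)\mid Y^\circ]\big)^2\le\mathbb E\,g(Y)^2.\tag{3}
$$

These combinations are dense in $L^2(\gamma_0+\gamma_\theta)$. Indeed, if $f$ is orthogonal to them, the Laplace transform of the measure $f\cdot(\gamma_0+\gamma_\theta)$ is entire and vanishes on $\mathbb R^D$. Its Fourier transform therefore vanishes, and $f=0$.

For general $g$, choose combinations $g_l\to g$ in that space. Since $w_X/\varphi\in L^2(\gamma_0)$, we have $\hat g_l(X)\to\hat g(X)$ for every $X$. By (3), the sequence $\hat g_l$ is Cauchy in $L^2(\mathbb P_\mu)$. Both assertions pass to the limit. ∎

### 4.2 The Recommendation Rule

Given a Gaussian procedure $(p_j)$, compute the weights $\hat p_j(X)$. They are absolutely summable and add to one, because $w_X$ is integrable with integral one. The *lifted procedure* returns

$$
\hat J=j\quad\text{with probability}\quad\frac{\hat p_j(X)^2}{\sum_k\hat p_k(X)^2}.\tag{4}
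$$

For example, take scalar arms and the rule that selects the largest $Y_j$. Let $\varphi_a$ be the $N(0,1/t_a)$ density, $\mathrm{He}_k$ the probabilists' Hermite polynomial, and $s_{a,k}$ the $k$th elementary symmetric polynomial of the samples from arm $a$. Then

$$
w_a(y)=\varphi_a(y)\sum_{k=0}^{N_a}\frac{s_{a,k}}{t_a^{k/2}}\mathrm{He}_k(\sqrt{t_a}\,y),\qquad
\hat p_j=\int w_j(y)\prod_{a\ne j}\Big(\int_{-\infty}^yw_a\Big)\,dy.
$$

### 4.3 Theoretical Guarantees

For a set $S$ of answers, write $q_S=\sum_{j\notin S}p_j$.

**Theorem 4.** *For every Gaussian procedure, every $\mu\in\mathcal L$ with mean θ, and every finite nonempty set $S$ of answers,*

$$
\mathbb P_\mu(\hat J\notin S)\le(|S|+1)\,\mathbb E_\theta\,q_S(Y)^2\le(|S|+1)\,\mathbb P_\theta(J\notin S).
$$

*In particular, when the correct answer is unique, the error probability at most doubles.*

*Proof.* Put $b=\sum_{j\notin S}\hat p_j=\hat q_S$ and $x=|S|\sum_{j\notin S}\hat p_j^2$. Cauchy–Schwarz gives $\sum_{j\in S}\hat p_j^2\ge(1-b)^2/|S|$. It also gives

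$$
(x+b^2)\big((1-b)^2+x\big)\ge\big(\sqrt x\,(1-b)+b\sqrt x\big)^2=x.
$$

Thus, when $x>0$,

$$
\mathbb P(\hat J\notin S\mid X)\le\frac{x}{x+(1-b)^2}\le x+b^2.
$$

When $x=0$, the conditional probability is zero. By Theorem 3,

$$
\mathbb Eb^2\le\mathbb Eq_S(Y)^2,\qquad
\mathbb Ex\le|S|\sum_{j\notin S}\mathbb Ep_j(Y)^2\le|S|\,\mathbb Eq_S(Y)^2.
$$

Finally, $q_S^2\le q_S$. ∎

By Proposition 2(b), the factor 2 cannot be lowered below 1.27. As an illustration, Bechhofer's sample sizes, used as Poisson means, give a 2δ-correct indifference-zone procedure on all of $\mathcal L$, for every $K$ and δ.

To pass from $\mathcal L$ to $\mathcal C$, we center the samples at a rough preliminary estimate. The sample sizes can be made deterministic at the same time. Below, $C$ denotes a universal constant.

**Theorem 5.** *For every Gaussian procedure with sample sizes $t$ and every $\zeta\in(0,1)$, there is a fixed-sample procedure with*

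$$
\sqrt{n_a}\le\sqrt{t_a}+C\sqrt{d_a+\log(K/\zeta)}
$$

*such that, for every $\mu\in\mathcal C$ and every finite nonempty $S$,*

$$
\mathbb P_\mu(\hat J\notin S)\le(|S|+1)\,\mathbb E_{m(\mu)}\,q_S(Y)^2+\zeta.
$$

Hypercontractivity lets us exchange the factor $|S|+1$ for a small increase in sample size.

**Theorem 6.** *For every selection problem of multiplicity $r$ and every $\delta\le(2r+2)^{-2}$,*

$$
\sqrt{n_{\mathcal G}(\delta)}\le\sqrt{n_{\mathcal C}(\delta)}\le\sqrt{\Big(1+\frac{4\log(2r+2)}{\log(1/\delta)}\Big)n_{\mathcal G}(\delta)}+C\sqrt{D+K\log\frac K\delta}.
$$

*Consequently, $n_{\mathcal C}/n_{\mathcal G}\to1$ along every sequence of problems with $n_{\mathcal G}<\infty$ for which*
$$
\log(2r+2)=o(\log(1/\delta))\quad\text{and}\quad D+K\log(K/\delta)=o(n_{\mathcal G}).
$$

No convexity or regularity of the problem is required, and the total number of answers plays no role. The proofs are in Appendix C.

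### 4.4 Discussion on Estimation and Testing

The following corollaries are also proved in Appendix C.

**Corollary 7 (quadratic risk).** *Let $F:\Theta\to\mathbb R^k$ be arbitrary, and let $g$ be an estimator of at most polynomial growth. For every $\mu\in\mathcal L$ with mean $\theta\in\Theta$, the lift $\hat g$ has the same bias as $g(Y)$, and*
$$
\mathbb E_\mu|\hat g(X)-F(\theta)|^2\le\mathbb E_\theta|g(Y)-F(\theta)|^2.
$$
*If $F$ takes values in a closed convex set of diameter Δ, the right side plus $\zeta\Delta^2$ is attainable on $\mathcal C$ with the sample sizes of Theorem 5.*

Gaussian risk bounds for shrinkage, thresholding, shape constraints and nonlinear functionals therefore keep their constants.

**Corollary 8 (divergence between mixtures).** *Take any two priors on $\mathcal L$. Let $P_0,P_1$ be the resulting laws of $X$, and $G_0,G_1$ those of $Y$. Then $\mathrm{KL}(P_0,P_1)\ge\mathrm{KL}(G_0,G_1)$.*

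Next, consider testing whether all of $K$ scalar means vanish, using $n$ samples per arm. Under the alternative, each mean independently equals $\sqrt{2s\log K/n}$ with probability $K^{-\beta}$, and is zero otherwise. Here $\beta\in(1/2,1)$. Put

$$
s^*(\beta)=\begin{cases}\beta-1/2,&\beta\le3/4,\\(1-\sqrt{1-\beta})^2,&\beta>3/4.\end{cases}
$$

For Gaussian arms, as $K\to\infty$, the optimal sum of the two error probabilities tends to 0 if $s>s^*(\beta)$ and to 1 if $s<s^*(\beta)$ (Ingster, 1997; Donoho and Jin, 2004).

**Corollary 9 (sparse detection).** *If $n/\log K\to\infty$, the same boundary holds in the worst case over arms of variance at most one.*

Finally, consider estimating a mean in $\mathbb R^d$ when $d\ll\log(1/\delta)\ll n$. Gupta, Hopkins and Price (2024) attain $(1-c)\sqrt{2d/(d+1)}$ times the Gaussian radius, for $d\ge2$ and a small $c>0$. They leave the optimal factor open.

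**Corollary 10 (vector mean).** *If $d=o(\log(1/\delta))$ and $\log(1/\delta)=o(n)$, there is an estimator from $n$ samples such that, for every law with covariance at most $I$,*
$$
\mathbb P\Big(|\hat\theta-\theta|>(1+o(1))\sqrt{2\log(1/\delta)/n}\Big)\le\delta.
$$

## 5 Discussion on Adaptive δ-Correct Algorithms

An adaptive algorithm chooses each arm using the past observations, stops after τ samples, and returns an answer $J$. Its cost is $\mathbb E\tau$, which is the criterion of Agrawal, Juneja and Glynn.

**Theorem 11.** *For every $\eta\in(0,1]$ there is $A=A(D,\eta)$ with the following property. For every adaptive algorithm $(\tau,J)$ for Gaussian arms there is an adaptive algorithm $(\hat\tau,\hat J)$ such that, whenever $\mu\in\mathcal L$, $\theta=m(\mu)$, and an answer $j^*$ satisfies*
$$
\mathbb P_\theta(\tau<\infty,\ J\ne j^*)\le\delta\le1/A,
$$
*we have*
$$
\mathbb P_\mu(\hat\tau<\infty,\ \hat J\ne j^*)\le A\delta,\qquad
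\mathbb E_\mu\hat\tau\le(1+\eta)\,\mathbb E_\theta\tau+A.
$$
*For each $\zeta\in(0,1/2]$ there is also such an algorithm for $\mathcal C$, with error at most $A\delta+\zeta$ and additive cost $A\log(1/\zeta)$.*

The constant $A$ is large, but it does not depend on the problem, the algorithm, the instance or δ. Starting from a $(\delta/A)$-correct Gaussian algorithm thus gives a δ-correct algorithm on $\mathcal L$. It inherits every non-asymptotic bound on the expected sample size, up to the stated losses.

The proof, in Appendix D, follows the explore-then-verify pattern (see Karnin, 2016). A small pilot sample finds an allocation within which the Gaussian algorithm has a non-negligible chance of stopping. A lifted test then verifies the answer on a slightly larger allocation.

## 6 Conclusions

Under a known second-moment bound, Gaussian arms are essentially least favorable for problems with a unique correct answer and for estimation under quadratic loss, although Gaussian data cannot be simulated.

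The results have several limits. They need finite variance. They give Gaussian guarantees, whereas the instance-dependent constant of Agrawal, Juneja and Glynn can be smaller. The constant for adaptive sampling depends on the dimension, and the lift need not be efficiently computable. We have not determined the best factor in Theorem 4, or whether the term $D$ in Theorem 6 has the right order for vector-valued arms.

## Appendix A. Mathematical Background

We use the following known facts.

**(F1)** (Lugosi and Mendelson, 2019.) There is a universal $C_0\ge1$ with the following property. If $\ell\ge d+\log(2/\beta)$ and $n\ge C_0\ell$, some estimator $c$ from $n$ samples satisfies $|c-\theta|^2\le C_0\ell/n$ with probability at least $1-\beta$, for every law on $\mathbb R^d$ with mean θ and covariance at most $I$.

**(F2)** (Nelson, 1973; Borell, 1982.) Let $U,V$ be jointly Gaussian standard vectors with cross-covariance $\rho I$, where $0\le\rho<1$. For functions $f,g$ with values in $[0,1]$,

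$$
\mathbb E\big(\mathbb E[f(U)\mid V]\big)^2\le\|f\|_{1+\rho^2}^2\le(\mathbb Ef)^{2/(1+\rho^2)},
$$
$$
\mathbb E[f(U)g(V)]\ge\|f\|_{1-\rho}\|g\|_{1-\rho}\ge(\mathbb Ef\,\mathbb Eg)^{1/(1-\rho)}.
$$

**(F3)** (Gebelein, 1941.) If the Gaussian pairs $(U_i,V_i)$ are independent and have correlations in $[0,\rho]$, then $\operatorname{Var}\mathbb E[f(U)\mid V]\le\rho^2\operatorname{Var}f(U)$.

**(F4)** A Poisson($t$) variable exceeds $t+\sqrt{2t\ell}+\ell$ with probability at most $e^{-\ell}$.

## Appendix B. Proofs from Sections 2 and 3

### B.1 Proof of Theorem 1

For $R\le1$, let $\lambda_\pm$ put mass $R^2$ at $\pm1/R$ and the rest at zero. These laws have mean $\pm R$ and second moment one.

Since $\Phi'(0)>0$, there are $s\in(0,1]$ and $\alpha>0$ with $\Phi(s)\ge\frac12+cs^2+3\alpha$. Put $R=s/\sqrt t$. Draw σ uniformly from $\{-1,1\}^K$, and give arm $a$ the law $\lambda_{\sigma_a}$. Let $E_\sigma$ be the set of vectors whose signs agree with σ in at least a fraction $\frac12+cs^2+2\alpha$ of the coordinates. Hoeffding's inequality gives $\mathbb P(Y\in E_\sigma\mid\sigma)\ge1-e^{-2K\alpha^2}$.

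Call an arm *exposed* if it yields a nonzero sample. Exposures are independent, and their expected number is at most $cKtR^2=cs^2K$. Given the data, the signs of the other arms are independent and uniform. Two further applications of Hoeffding's inequality give $\mathbb P(\tilde Y\in E_\sigma)\le2e^{-2K\alpha^2}$.

For some σ, the total variation distance is therefore at least $1-3e^{-2K\alpha^2}$. Take $K$ large. ∎

If the correct answers are the sign vectors in $E_\sigma$, the same bounds give $n_{\mathcal G}(\delta)\le Kt$ and $n_{\mathcal C}(\delta)>cKt$. This holds for any δ < 1/2, all large $K$, and every integer $t\ge1$.

### B.2 Proof of Proposition 2

(a) The Gaussian bound follows from $\Phi(-x)\le e^{-x^2/2}$ and a union bound.

For the other bound, use the laws with mass $1/(1+R^2)$ at zero and the rest at $\pm(1+R^2)/R$. They have mean $\pm R$ and variance one. Choose the signs uniformly. Arm $a$ yields only zeros with probability $x_a=(1+R^2)^{-n_a}$, so the probability of success is at most $\prod_a(1-x_a/2)$.

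Thus δ-correctness requires $\sum_ax_a\le-2\log(1-\delta)\le4\delta$. By convexity, $K(1+R^2)^{-\sum_an_a/K}\le4\delta$, which is the claim.

(b) Under either $\lambda_+$ or $\lambda_-$, no nonzero sample appears with probability $e^{-0.36}$. The data have the same conditional law on this event. One of the two errors is therefore at least $e^{-0.36}/2>1.27\,\Phi(-0.6)$. ∎

## Appendix C. Proofs from Section 4

### C.1 Proof of Theorem 5

Put
$$
\ell_a=d_a+\log(4K/\zeta),\qquad k_a=\big\lceil C_0\ell_a+\sqrt{t_a\ell_a}\,\big\rceil,\qquad \eta_a=C_0\ell_a/k_a\le1.
$$
Use $k_a$ samples and (F1) to obtain centers $c_a$. Except with probability $\zeta/2$, we have $|c_a-\theta_a|^2\le\eta_a$ for all $a$. Condition on such centers.

For fresh samples, the laws of $(X_{a,i}-c_a)/\sqrt{1+\eta_a}$ form an instance in $\mathcal L$. Let $Y'$ be its Gaussian observation with sample sizes $t_a'=(1+\eta_a)t_a$. Then $(c_a+\sqrt{1+\eta_a}\,Y_a')_a$ has law $\gamma_\theta$. Compose the given procedure with this affine map and lift it. Theorem 4 bounds the conditional error by $(|S|+1)\mathbb E_\theta q_S(Y)^2$.

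Reserve $\lceil t'_a+\sqrt{2t'_a\ell_a}+\ell_a\rceil$ fresh samples from arm $a$, and return an arbitrary answer if some Poisson count exceeds its reserve. By (F4), this adds at most $\zeta/4$ to the error.

We have $t_a'\le2t_a$ and $t_a'\le t_a+C_0\sqrt{t_a\ell_a}$. The total for arm $a$ is therefore $t_a+O(\sqrt{t_a\ell_a}+\ell_a)$. Finally, $\ell_a\le3(d_a+\log(K/\zeta))$. ∎

### C.2 Proof of Theorem 6

The lower bound is (1). Take a δ-correct Gaussian procedure with $\sum_at_a=n_{\mathcal G}(\delta)$. Put
$$
x=\frac{\log(2r+2)}{\log(1/\delta)}\le\frac12,\qquad \kappa=4x.
$$
Define a procedure with sample sizes $(1+\kappa)t$ as follows. It adds independent Gaussian noise to its observation to restore the variances $1/t_a$, and then applies the original procedure.

Apply (F2) with $\rho^2=1/(1+\kappa)$. The conditional error $q$ of the new procedure satisfies

$$
\mathbb Eq^2\le\delta^{1+\kappa/(2+\kappa)}\le\delta^{1+x}=\frac{\delta}{2(r+1)}.
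$$

Theorem 5 with $\zeta=\delta/2$ now gives a δ-correct procedure on $\mathcal C$. Minkowski's inequality bounds the square root of its total sample size as stated. ∎

### C.3 Proofs of the Corollaries

*Corollary 7.* Apply Theorem 3 to each coordinate of $g-F(\theta)$. For $\mathcal C$, use the centering and reserves of C.1, and project the estimate onto the convex set. The exceptional events contribute at most $\zeta\Delta^2$. ∎

*Corollary 8.* We use a standard integral representation of the divergence (see Nishiyama and Sason, 2020). For laws $P,Q$ with densities $p,q$, and $s>0$, let

$$
h_s(P,Q)=\min_{0\le f\le1}\big\{\mathbb E_Pf^2+s\,\mathbb E_Q(1-f)^2\big\}=\int\frac{spq}{p+sq}.
$$

The minimum is unchanged if all real-valued $f$ are allowed. Lifting the Gaussian minimizer therefore gives $h_s(P_0,P_1)\le h_s(G_0,G_1)$. Integrating the identity $\log(p/q)=\int_0^\infty\big(\frac1{1+s}-\frac q{p+sq}\big)ds$ against $P$ gives

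$$
\mathrm{KL}(P,Q)=\int_0^\infty\Big(\frac1{1+s}-\frac{h_s(P,Q)}s\Big)ds.
$$

The interchange is valid because the negative part of the integrand has total integral at most one. The claim follows. ∎

*Corollary 9.* The lower bound holds because $\mathcal G\subset\mathcal C$. For $s>s^*$, choose $s'\in(s^*,s)$ and put $t_a=ns'/s$. The Gaussian problem with these sample sizes has strength $s'$, so it has a test with vanishing errors. Apply Theorem 5 with $\zeta=1/K$, and average over the means. Since $\log K=o(n)$, at most $n$ samples per arm are needed for large $K$. ∎

*Corollary 10.* Put $L=\log(1/\delta)$ and $\eta=d/L$, so that $\eta\to0$. Let $\sqrt t=\sqrt n-C\sqrt{d+\log(2/\delta)}$, and set

$$
L'=\log(4/\delta)+d\log(5/\eta),\qquad R=\frac{\sqrt d+\sqrt{2L'}}{\sqrt t}.
$$

The Gaussian procedure rounds $Y$ to a nearest point of a maximal $\eta R$-separated subset of $\mathbb R^d$. Let $S$ consist of the points of this set within $(1+\eta)R$ of θ. A volume comparison gives $|S|\le(5/\eta)^d$, and Gaussian concentration gives $\mathbb P(J\notin S)\le e^{-L'}$.

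Theorem 5 with $\zeta=\delta/2$ yields error at most δ. Finally, $t\sim n$ and $L'\sim L$, so $(1+\eta)R\sim\sqrt{2L/n}$. ∎

## Appendix D. Proof of Theorem 11

**Notation.** Put $\alpha=\eta/20$, $\rho=(1+\alpha)^{-1/2}$ and $\Lambda=K/\alpha^2+K$. Define

$$
b=e^{-\Lambda D/\alpha^2},\quad c_0=\frac{\alpha}{4\Lambda^K},\quad c_1=bc_0^2,\quad c_2=bc_1^2,\quad c_3=(\alpha^2c_2)^{1/(1-\rho)}.
$$

We take $A\ge2/c_3$, so that $\delta\le c_3/2\le\alpha/4$.

For $k\ge0$, let $T_k=T_0(1+\alpha)^k$ and $h_k=\lceil\alpha^2T_k/K\rceil$, where $T_0\ge K/\alpha^2$ is chosen below. Then $Kh_k\le2\alpha^2T_k$. Let $\mathcal N_k$ be the set of allocations $n$ whose entries are positive multiples of $h_k$ and sum to at most $T_k+Kh_k$. Each entry is at most $\Lambda h_k$, so $|\mathcal N_k|\le\Lambda^K$. Every allocation of total at most $T_k$ is dominated by a member of $\mathcal N_k$.

Represent the Gaussian samples from arm $a$ as the unit increments of a Brownian motion $B_a$ with drift $\theta_a$. Write $Y^t=(B_a(t_a)/t_a)_a$, and let $N(\tau)$ be the vector of sample counts of the Gaussian algorithm. For $n\in\mathcal N_k$, define

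$$
E_{k,n,j}=\{\tau\le T_k,\ N(\tau)\le n,\ J=j\},
$$
$$
F_{k,n,j}(\theta)=\mathbb P_\theta(E_{k,n,j}),\qquad q_{k,n,j}=\mathbb P(E_{k,n,j}\mid Y^{(1+\alpha)n}).
$$

By sufficiency, $q_{k,n,j}$ is a function of $Y^{(1+\alpha)n}$ that does not depend on θ. The *Gaussian test* for $(k,n,j)$ accepts when $q_{k,n,j}\ge c_3$. Its total sample size is at most $(1+2\alpha)T_k$.

We lift this test as follows.

- On $\mathcal L$, use Theorem 4, and set $\zeta_k=0$ and $T_0=K/\alpha^2$.
- On $\mathcal C$, use Theorem 5 with $\zeta_k=\alpha^2\zeta/(k+2)^2$. Take $T_0=A'\log(1/\zeta)$, with $A'(D,\eta)$ large enough that $T_0\ge K/\alpha^2$ and $C^2(D+K\log(K/\zeta_k))\le\alpha^2T_k/9$ for all $k$.

In both cases, the lifted test has expected cost at most $(1+3\alpha)T_k$. Each of its two outcomes has probability at most twice the Gaussian probability plus $\zeta_k$.

**The algorithm.** At stage $k=0,1,\dots$, do the following.

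1. Draw $h_k$ fresh samples per arm, and let $\hat\theta$ be the vector of sample means.
2. If $F_{k,n,j}(\hat\theta)\ge c_1$ for some $n\in\mathcal N_k$ and some $j$, run the lifted test for the first such pair on fresh samples.
3. If a test was run and accepts, stop and return $j$. Otherwise continue.

**Tests rarely reject.** Call the pilot sample *good* if $|\hat\theta-\theta|^2\le D/(\alpha^2h_k)$. By Markov's inequality, this has probability at least $1-\alpha^2$. For any $u,v$, Cauchy–Schwarz applied to the Gaussian likelihood ratio gives

$$
F_{k,n,j}(u)^2\le F_{k,n,j}(v)\exp\Big(\sum_an_a|u_a-v_a|^2\Big).
$$

For a good pilot, it follows that

$$
F_{k,n,j}(\theta)\ge bF_{k,n,j}(\hat\theta)^2,\qquad F_{k,n,j}(\hat\theta)\ge bF_{k,n,j}(\theta)^2.\tag{5}
$$

A pair selected by a good pilot therefore has $F_{k,n,j}(\theta)\ge c_2$.

For such a pair, let $H=\{q_{k,n,j}<c_3\}$. Given $Y^n$, the event $E_{k,n,j}$ is independent of $Y^{(1+\alpha)n}$. The two vectors have coordinatewise correlation ρ. By (F2),

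$$
\big(c_2\,\mathbb P_\theta(H)\big)^{1/(1-\rho)}\le\mathbb P_\theta(E_{k,n,j}\cap H)\le c_3.
$$

Hence $\mathbb P_\theta(H)\le\alpha^2$, and the lifted test rejects with probability at most $3\alpha^2$. Given that a stage is reached, the probability of a bad pilot or a rejection is thus at most $4\alpha^2$.

**Sample complexity.** We may assume $\mathbb E_\theta\tau<\infty$. Let $k^*$ be the first $k$ with $T_k\ge(1+\alpha)\mathbb E_\theta\tau$. For $k\ge k^*$, Markov's inequality gives
$$
\mathbb P_\theta(\tau\le T_k,\ J=j^*)\ge\alpha/2-\delta\ge\alpha/4.
$$
Some $n\in\mathcal N_k$ therefore has $F_{k,n,j^*}(\theta)\ge c_0$. By (5), a good pilot triggers a test. Each stage $k\ge k^*$ thus fails to stop with probability at most $4\alpha^2$.

We may charge each test its expected cost at the moment it is started, which leaves $\mathbb E\hat\tau$ unchanged. The charges are bounded as follows.

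- Pilots and rejecting tests up to stage $k^*$ contribute at most $\sum_{k\le k^*}(2\alpha^2+8\alpha^2)T_k\le11\alpha T_{k^*}$.
- An accepting test up to stage $k^*$ contributes at most $(1+3\alpha)T_{k^*}$.
- Later stages contribute at most $\sum_{i\ge1}(4\alpha^2)^i\,2T_{k^*+i}\le\alpha T_{k^*}$.

Since $T_{k^*}\le T_0+(1+\alpha)^2\mathbb E_\theta\tau$, we obtain

$$
\mathbb E_\mu\hat\tau\le(1+15\alpha)T_{k^*}\le(1+\eta)\mathbb E_\theta\tau+2T_0.
$$

**Correctness.** Let $W_l=\{T_{l-1}<\tau\le T_l,\ J\ne j^*\}$, with $T_{-1}=-1$. Put $\delta_l=\mathbb P_\theta(W_l)$, so that $\sum_l\delta_l\le\delta$. Fix $k$ and $n\in\mathcal N_k$. For every $j\ne j^*$,

$$
q_{k,n,j}\le U:=\sum_{l\le k}U_l,\qquad U_l=\mathbb P\big(W_l\cap\{N(\tau)\le n\}\mid Y^{(1+\alpha)n}\big).
$$

The event defining $U_l$ depends only on the internal randomness of the algorithm and on the paths $B_a$ up to the times $n_a'=\min(n_a,T_l)$. Given $Y^{n'}$, it is independent of $Y^{(1+\alpha)n}$. The squared correlations between these two vectors are at most $T_l/h_k\le\Lambda\rho^{2(k-l)}$. By (F3),
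$$
\operatorname{Var}U_l\le\Lambda\rho^{2(k-l)}\delta_l.
$$

Since $\mathbb EU\le\delta\le c_3/2$, the inequalities of Chebyshev and Minkowski give

$$
\mathbb P_\theta(q_{k,n,j}\ge c_3)\le\frac{4\Lambda}{c_3^2}\Big(\sum_{l\le k}\rho^{k-l}\sqrt{\delta_l}\Big)^2.
$$

This bound is uniform over $n$ and $j\ne j^*$, and each stage runs at most one test. Summing over the stages and applying Young's convolution inequality,

$$
\mathbb P_\mu(\hat\tau<\infty,\ \hat J\ne j^*)\le\frac{8\Lambda}{c_3^2(1-\rho)^2}\,\delta+\sum_k\zeta_k.
$$

The last sum is zero on $\mathcal L$ and at most ζ on $\mathcal C$. Since $K\le D$, all constants are bounded in terms of $D$ and η. ∎
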